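# Byzantine-Resilient Gradient Coding with a Single Response per Worker

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact gradient coding against $s$ malicious workers when each worker can be asked only once. At replication $s+u$, known schemes need $k=\lfloor s/u\rfloor$ local gradient computations at the main node, but they either question the workers repeatedly or collect all partial gradients. We let the main node call the workers one at a time and forward earlier responses. For fractional repetition and sufficiently many samples, we show that the communication overhead can be sublinear in the gradient dimension if and only if $\min\{k+2,2k\}$ local computations are allowed. With fewer, the overhead is at least about one third of the size of all partial gradients of a group. Our scheme is deterministic, has zero error, and uses no cryptography. Its encoding is nonlinear, and we prove that linear encodings cannot match it.

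## I. Introduction

In distributed gradient descent, a main node needs the sum of many partial gradients computed by workers. Gradient coding [1] protects this sum by replicating the computations. DRACO [2] tolerates $s$ malicious workers with replication $2s+1$. Hofmeister, Maßny, Yaakobi and Bitar [3], [4] lowered the replication to $s+u$, for any $1\le u\le s$, by letting the main node compute $k=\lfloor s/u\rfloor$ partial gradients itself. They proved this number optimal for fractional repetition. Jain et al. [5] treated general data assignments, and Wüllner, Hofmeister and Maßny [6] recently achieved $k$ local computations for these as well.

The schemes of [3]–[6] rely on cross-examination. The main node finds a coordinate in which the responses disagree and returns to the workers with further questions about it. Similar dispute resolution underlies refereed games and refereed delegation [8], [9]. The workers must therefore stay available after answering, which rules out, for instance, serverless functions that terminate when they return a result. The one-shot protocol of Rajesh, Karamchandani and Prabhakaran [7] avoids cross-examination, but every worker uploads all of its partial gradients. Parties that speak only once have also been studied in secure multiparty computation [10].

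In this work, we ask how many local computations are needed to keep the upload small when *every worker responds only once*. The first worker must then answer without knowing which of the $d$ coordinates will be disputed. We show that the answer is exactly $k+2$ for $k\ge2$, and $2$ for $k=1$. At this threshold, each worker sends its sum and $O(\sqrt d\log d)$ further bits, with the other parameters fixed. Below it, the overhead is proportional to the size of all partial gradients of a group. With $2k$ local computations, $O(\log d)$ further bits suffice.

Our starting point is that a linear relation among real vectors is forced by their inner products. This idea goes back to Behrend [11] and entered communication complexity through Chandra, Furst and Lipton [12]. The form closest to ours is due to Gowers and Janzer [13, Lemma 3.1]. It leads to two local computations per dispute. To pay the extra cost only twice in total, we make later responses inherit the correct inner products of earlier ones. The matching converse extends the symmetrization attack of [3].

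## II. Problem Setting

We write $[a]=\{1,\dots,a\}$, and logarithms have base two. Vectors and matrices are bold, and sets are calligraphic.

We consider one iteration of gradient descent with $p$ samples. The partial gradients lie in $\mathcal A^d$, where $\mathcal A=\{0,\dots,q-1\}$ and $q\ge2$. The main node must recover their sum over the integers, called the *full gradient*. Sums modulo $q$ are discussed in Section IV-D.

As in [3], the data assignment is fractional repetition. The $n=m\rho$ workers form $m$ groups of size $\rho=s+u$, where $1\le u\le s$. The groups hold disjoint sets of $N=p/m$ samples, and every worker computes all partial gradients of its group. An omniscient, computationally unbounded adversary controls at most $s$ workers. Throughout,

$$k=\lfloor s/u\rfloor,\qquad c^\star=\min\{k+2,\,2k\}.$$

A *table* is a matrix $\mathbf Y\in\mathcal A^{N\times d}$ with rows $\mathbf y_1,\dots,\mathbf y_N$ and sum $\sigma(\mathbf Y)=\sum_i\mathbf y_i$. Its restriction to the rows in $\mathcal S$ is $\mathbf Y_{\mathcal S}$. The *true table* $\mathbf G$ of a group lists its partial gradients $\mathbf g_i$.

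## III. Single-Response Gradient Coding

We first illustrate the problem on a variant of the game in [3].

### A. How to Catch a Liar Who Has Left?

Alice and Bob know vectors $\mathbf g_1,\dots,\mathbf g_N$, and one of them may lie. Dan wants the sum and can query an oracle for individual vectors. Alice makes one statement and leaves. Bob hears it and makes one statement of his own.

Alice announces a sum $\boldsymbol\sigma$ and a matrix of inner products $\langle\mathbf g_i,\mathbf g_j\rangle$. Dan checks that its entries add up to $\|\boldsymbol\sigma\|^2$. If $\boldsymbol\sigma$ is wrong, then either some entry is wrong or some row $i$ does not add up to $\langle\mathbf g_i,\boldsymbol\sigma\rangle$ (Lemma 2). Bob can point to this error, and Dan verifies it with at most two queries.

**Example 1.** Let $\mathbf g_1=(2,1)$, $\mathbf g_2=(0,2)$ and $\mathbf g_3=(0,1)$. Alice pretends that $\mathbf g_3=(1,0)$ and announces

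$$\boldsymbol\sigma=(3,3),\qquad \begin{pmatrix}5&2&2\\2&4&0\\2&0&1\end{pmatrix}.$$

All row sums are correct. Bob announces $(2,4)$ and points to entry $(1,3)$. Dan finds $\langle\mathbf g_1,\mathbf g_3\rangle=1\ne2$ and accepts Bob's sum.

No single query exposes Alice. The vectors she used agree with $\mathbf g_1$ and $\mathbf g_2$. The vectors $(1,2),(2,0),(0,1)$ produce the same statement and agree with $\mathbf g_3$.

### B. The Framework

**Definition 1 (Single-response scheme).** In a single-response $s$-Byzantine-resilient gradient coding ($s$-BGC) scheme, the main node performs a sequence of steps. Each step is chosen deterministically from its *view*, the outcomes of the previous steps, and is of one of two kinds.

- A *local computation* reveals one partial gradient.
- A *call* sends an encoding function $\mathrm{enc}:\mathcal A^{N\times d}\to\{0,1\}^{\ell}$ to a worker that has not been called before. An honest worker returns $(\sigma(\mathbf G),\mathrm{enc}(\mathbf G))$. A malicious worker returns any pair of the same format.

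The main node must output the full gradient whenever at most $s$ workers are malicious.

The choice of $\mathrm{enc}$ models the forwarding of earlier responses. Calls and local computations may be interleaved. By appending calls with $\ell=0$, we may assume that every worker is called.

### C. Figures of Merit

**Definition 2.** The number of local computations $c$ and the communication overhead $\kappa$ are the maxima, over all executions with at most $s$ malicious workers, of the number of partial gradients computed locally and of the sum of the lengths $\ell$.

As in [3], $\kappa$ excludes the workers' sums and the downlink. We measure it in bits.

## IV. Bounds and Code Constructions

Theorems 1 and 4 below give the following threshold.

**Corollary 1.** Fix $s,u,m,q$ and $N>4k+9+6\log N$. Single-response $s$-BGC schemes with at most $c$ local computations and $\kappa=o(d)$ as $d\to\infty$ exist if and only if $c\ge c^\star$.

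### A. Symmetrization Attack for Bounds

In all lower bounds, every group but the first is honest and has the zero table. The samples of the first group are indexed by $[N]$.

We divide the first group into *teams* $0,\dots,k$ in the order of the calls. Teams $0,\dots,k-1$ have $u$ workers each, and team $k$ has the remaining $\rho-ku\ge u$. Since the main node is deterministic, the adversary can determine the teams in advance by simulating its attack.

A worker *follows* a table $\mathbf X$ if it answers its call with $(\sigma(\mathbf X),\mathrm{enc}(\mathbf X))$. It can follow several tables at once. The next lemma is the indistinguishability argument of [3].

**Lemma 1.** Consider an execution with true table $\mathbf G$ and at most $s$ malicious workers. Let $\mathcal S\subseteq[N]$ be the set of rows computed locally. If $u$ workers of the first group follow $\mathbf X$ and $\sigma(\mathbf X)\ne\sigma(\mathbf G)$, then $\mathbf X_{\mathcal S}\ne\mathbf G_{\mathcal S}$.

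*Proof:* Suppose that $\mathbf X_{\mathcal S}=\mathbf G_{\mathcal S}$. Make $\mathbf X$ the true table and these $u$ workers honest, and let the other $s$ workers of the group repeat their responses. The view and the output are unchanged, but the full gradient is different. ∎

### B. Fundamental Limits

**Theorem 1 (Lower bound below the threshold).** Every single-response $s$-BGC scheme with $c<c^\star$ satisfies

$$\kappa\ \ge\ \frac{N-4k-9}{3}\,d\log q-2d\log N .$$

*Proof:* Let $V=2^\kappa q^{dc}(Nq)^{2d}$, and let $t$ be the least integer with $q^{dt}>V$. We prove that $N\le k+3(t-1)$. Since $(t-1)d\log q\le\log V$ and $c\le k+1$, this gives

$$\tfrac13(N-k)\,d\log q\le\kappa+(k+3)\,d\log q+2d\log N,$$

which is the claim.

Suppose instead that $N\ge k-2+3t$. If $k\ge2$, choose disjoint subsets $\mathcal F=\{f_1,\dots,f_{k-2}\}$, $\mathcal I$ and $\mathcal J$ of $[N]$ with $|\mathcal I|=t$ and $|\mathcal J|=2t$. If $k=1$, choose $\mathcal I$ of size $t$ and let $\mathcal F=\mathcal J=\emptyset$.

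We will count views as follows. Given the sums sent by the teams, the view at the moment a given team has answered is determined by the concatenated encodings, padded to $\kappa$ bits, and the local results, padded to $c$ vectors. This leaves at most $2^\kappa q^{dc}$ possibilities. A sum takes at most $(Nq)^d$ values.

*Step 1: Team $0$ costs two local computations.* Fix $\mathbf v\in(\mathcal A^d)^{\mathcal J}$. There are $q^{dt}>V$ tables that equal $\mathbf v$ on $\mathcal J$ and vanish outside $\mathcal I\cup\mathcal J$. Run the scheme on each of them, with all workers honest, until team $0$ has answered. Two distinct tables $\mathbf X=\mathbf X(\mathbf v)$ and $\widetilde{\mathbf X}$ give the same view, and in particular the same sum.

Choose $a\in\mathcal I$ with $\mathbf x_a\ne\widetilde{\mathbf x}_a$. Let $\mathbf Y(\mathbf v)$ be $\mathbf X$ with row $a$ replaced by $\widetilde{\mathbf x}_a$. Its sum differs from $\sigma(\mathbf X)=\sigma(\widetilde{\mathbf X})$.

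Consider any execution with true table $\mathbf Y(\mathbf v)$ in which team $0$ follows $\mathbf X$. The tables $\mathbf X$ and $\widetilde{\mathbf X}$ agree on every row computed in their common view, so $\mathbf Y(\mathbf v)$ agrees with them there. The execution therefore begins with this view, and team $0$ also follows $\widetilde{\mathbf X}$. The true table differs from $\mathbf X$ only in row $a$, and from $\widetilde{\mathbf X}$ only within $\mathcal I\setminus\{a\}$. Applying Lemma 1 to both tables yields

$$|\mathcal S\cap\mathcal I|\ge2. \tag{1}$$

For $k=1$, we let team $1$ be honest, and (1) contradicts $c\le1$. From now on, $k\ge2$.

*Step 2: Two true tables share a view.* Let $\mathbf Y(\mathbf v)$ be the true table and let the teams behave as follows.

| Team | Table followed |
|---|---|
| $0$ | $\mathbf X(\mathbf v)$ |
| $j=1,\dots,k-2$ | $\mathbf Y(\mathbf v)$ with the zero row $f_j$ replaced by the all-one vector |
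| $k-1$ (honest) | $\mathbf Y(\mathbf v)$ |

Stop when team $k-1$ has answered. All sums sent so far are determined by $\sigma(\mathbf X(\mathbf v))$ and $\sigma(\mathbf Y(\mathbf v))$, so there are at most $V$ views. The pair consisting of the view and $\mathbf Y(\mathbf v)_{\mathcal I}$ takes at most $Vq^{dt}<q^{2dt}$ values. Hence it coincides for some $\mathbf v\ne\mathbf v'$.

The tables $\mathbf Y=\mathbf Y(\mathbf v)$ and $\mathbf Y'=\mathbf Y(\mathbf v')$ have the same sum and agree outside $\mathcal J$. Choose $b\in\mathcal J$ with $\mathbf y_b\ne\mathbf y'_b$, and let $\mathbf Z$ be $\mathbf Y$ with row $b$ replaced by $\mathbf y'_b$. Then $\sigma(\mathbf Z)\ne\sigma(\mathbf Y)=\sigma(\mathbf Y')$.

*Step 3: Team $k$ costs two local computations.* Complete both executions by letting team $k$ follow $\mathbf Z$. Each has at most $s$ malicious workers. Let $\mathcal S$ and $\mathcal S'$ be their sets of computed rows. Both contain $\mathcal F$, by Lemma 1 applied to teams $1,\dots,k-2$, and both satisfy (1). Since $c\le k+1$, each contains at most one element of $\mathcal J$.

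Lemma 1 applied to $\mathbf Z$ in the first execution gives $\mathcal S\cap\mathcal J=\{b\}$. The two views coincide until the main node first computes a row on which $\mathbf Y$ and $\mathbf Y'$ differ. In the first execution this row is $b$, so $\mathcal S'\cap\mathcal J=\{b\}$ as well.

But $\mathbf Z$ agrees with $\mathbf Y'$ in row $b$ and outside $\mathcal J$. Thus $\mathbf Z_{\mathcal S'}=\mathbf Y'_{\mathcal S'}$, contradicting Lemma 1. ∎

The next two bounds explain why our construction uses nonlinear encodings and forwarding.

**Theorem 2 (Linear encodings).** Let $q$ be prime and take all sums in $\mathbb F_q$. Suppose that all encoding functions are $\mathbb F_q$-linear, and count each output symbol as $\log q$ bits. If $1\le c<N$, then

$$\kappa\ge(N/c-1)\,d\log q.$$

*Proof:* See Appendix A. ∎

**Theorem 3 (No forwarding).** Suppose that the encoding functions are arbitrary but fixed in advance, and that the local computations are chosen in one batch after all calls. If $1\le c<N$, then

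$$\kappa\ge \frac{N}{c^2}\,d\log q-d\log(Nq).$$

*Proof:* See Appendix B. ∎

### C. Construction of a Single-Response Scheme

**Theorem 4.** For $d\ge\rho$ and $N\ge2$, there are single-response $s$-BGC schemes with

(a) $c\le c^\star$ and $\kappa=O\big(nN\min\{N\sqrt{\rho d},\ \rho^{1/4}d^{3/4}\}\log(dq)\big)$;

(b) $c\le2k$ and $\kappa=O\big(nN\min\{N,\sqrt d\}\log(dq)+n\rho\log N\big)$.

The implied constants are absolute.

*Proof:* See Appendix C. ∎

We describe scheme (a). It has parameters $\beta\in[N]$ and $H\in[d]$. Partition the rows into $\lceil N/\beta\rceil$ *bundles* of size at most $\beta$. Partition the coordinates into $H$ *chunks* of size at most $L=\lceil d/H\rceil$, and write $\mathbf y|_h$ for the restriction of $\mathbf y$ to chunk $h$. A *link* is a pair $(i,j)$ of rows in the same bundle with $i\le j$. Define

$$\gamma(\mathbf y,\mathbf y')=\big(\langle\mathbf y|_h,\mathbf y'|_h\rangle\big)_{h\in[H]}.$$

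**Reports.** For each group, the main node keeps a list of reports $R_1,R_2,\dots$. Given $R_1,\dots,R_{a-1}$, the report $R_a$ *generated* by a table $\mathbf Y$ has four parts.

1. *Sums.* For each bundle $\mathcal B$, the vector $\boldsymbol\sigma^a_{\mathcal B}=\sum_{i\in\mathcal B}\mathbf y_i$. Their total is the *sum of the report*.
2. *Inner products.* For each link, the vector $\Gamma^a_{ij}=\gamma(\mathbf y_i,\mathbf y_j)$. We write $\bar\Gamma^a_{ij}=\bar\Gamma^a_{ji}$ for the sum of its entries.
3. *Openings.* For each $b<a$ and each link with $\Gamma^a_{ij}\ne\Gamma^b_{ij}$, the pieces $\mathbf y_i|_h$ and $\mathbf y_j|_h$, where $h$ is the first chunk in which $\Gamma^a_{ij}$ and $\Gamma^b_{ij}$ differ.
4. *Accusations.* For each $b<a$, the least $i$ such that $\mathbf y_i$ does not fit $R_b$ at $i$, if there is one.

Here, a vector $\mathbf v$ *fits* $R_b$ at a row $i\in\mathcal B$ if it agrees with all pieces opened for row $i$ in $R_b$ and

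$$\langle\mathbf v,\boldsymbol\sigma^b_{\mathcal B}\rangle=\sum_{j\in\mathcal B}\bar\Gamma^b_{ij}.$$

A table fits a report if each of its rows does. One local computation decides whether $\mathbf g_i$ fits a report.

A report $R_a$ is *well formed* if $\|\boldsymbol\sigma^a_{\mathcal B}\|^2=\sum_{i,j\in\mathcal B}\bar\Gamma^a_{ij}$ for every bundle, and every required opening is present and has the inner product stated in the corresponding entry of $\Gamma^a_{ij}$. The main node checks this without local computations. A generated report is well formed, and its generating table fits it.

**Calls.** The main node calls the workers of each group in any order and forwards the current list. An honest worker looks for the least $a$ such that $R_a$ is the report generated by $\mathbf G$ given $R_1,\dots,R_{a-1}$. If there is one, the worker *supports* it by sending $a$. Otherwise, it submits and supports the report generated by $\mathbf G$ given the whole list. The main node appends well-formed submissions and ignores invalid responses.

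Appending to the list does not change this least index once it exists. Hence all honest workers of a group support the same report, which we call the *true report*.

Call a link *correct* in $R_a$ if $\Gamma^a_{ij}=\gamma(\mathbf g_i,\mathbf g_j)$. The following two properties hold for all listed reports, whoever submitted them.

**Lemma 2.** If $\mathbf G$ fits $R_a$ and all links are correct in $R_a$, then the sum of $R_a$ is $\sigma(\mathbf G)$.

*Proof:* For a bundle $\mathcal B$, put $T=\sum_{i,j\in\mathcal B}\bar\Gamma^a_{ij}$. Then

$$\Big\|\sum_{i\in\mathcal B}\mathbf g_i-\boldsymbol\sigma^a_{\mathcal B}\Big\|^2=\sum_{i,j\in\mathcal B}\langle\mathbf g_i,\mathbf g_j\rangle-2\sum_{i\in\mathcal B}\langle\mathbf g_i,\boldsymbol\sigma^a_{\mathcal B}\rangle+\|\boldsymbol\sigma^a_{\mathcal B}\|^2=T-2T+T=0.\qquad ∎$$

**Lemma 3 (Inheritance).** Let $b<a$. If a link $(i,j)$ is correct in $R_b$, and $\mathbf g_i$ and $\mathbf g_j$ fit $R_a$ at $i$ and $j$, then the link is correct in $R_a$.

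*Proof:* Otherwise $\Gamma^a_{ij}\ne\Gamma^b_{ij}$. Then $R_a$ opens two pieces in some chunk $h$ whose inner product differs from entry $h$ of $\Gamma^b_{ij}$. Since both rows fit, these pieces are $\mathbf g_i|_h$ and $\mathbf g_j|_h$. This contradicts correctness in $R_b$. ∎

**Decoding.** After all calls, the main node runs three stages.

1. *Voting.* Let $e_\mu$ be $\rho$ minus the largest support of a report in group $\mu$. The *candidates* of group $\mu$ are its reports with at least $u+\sum_{\nu\ne\mu}e_\nu$ supporters.
2. *Accusations.* While one candidate accuses another at some row $i$, compute $\mathbf g_i$. If it fits the accused report, discard the accuser. Otherwise, discard the accused.
3. *Search.* In each group, renumber the remaining candidates as $R_1,\dots,R_t$ in list order. Call $a$ a *pivot* if $a=1$ or if some link $(i,j)$ satisfies $\Gamma^a_{ij}\ne\Gamma^b_{ij}$ for all $b<a$. To *test* a pivot $a>1$, compute $\mathbf g_i$ and $\mathbf g_j$ for one such link. The test passes if both fit $R_a$. Pivot $1$ passes by convention. Find the last passing pivot by binary search and select its report.

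The output is the total of the sums of the selected reports.

### D. Discussion

*One response versus two.* The penalty $c^\star-k$ disappears if workers may respond twice. After collecting the sums, the main node names a differing coordinate for each pair of distinct sums in a group and requests these coordinates of all partial gradients. It drops answers that contradict their own sums and votes as in Stage 1. Two candidates with different sums then disagree on an explicit entry, so $k$ local computations suffice.

*Modular sums.* Theorem 1 and its proof remain valid for sums modulo $q$. Theorem 4 applies after lifting to the integers, at a cost of $d\lceil\log N\rceil$ carry bits per worker. As $d\to\infty$, the overhead per coordinate then drops at $c^\star$ from linear to logarithmic in $N$. By Theorem 2, it stays linear in $N$ for linear encodings and any fixed $c$.

*Size of the overhead.* Take the parameters of [3, Fig. 1] with $u=1$, namely $s=10$, $N=10^4$, $d=10^6$ and $q=2^{16}$. Scheme (b) with $\beta=1000$ needs at most $20$ local computations and about 62 MB of overhead per worker. Uploading the table takes 20 GB per worker. Scheme (a) needs a larger dimension to give comparable savings.

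*Other costs.* The workers can compute their partial gradients in parallel, but the calls within a group are sequential. Each call forwards up to $\rho-1$ reports, or at most one if all workers are honest. This downlink is much larger than in [3].

## V. Conclusion

We determined how many local computations are needed for small communication overhead when every worker responds once. For fractional repetition, the answer is $\min\{k+2,2k\}$, so the restriction costs at most two local computations regardless of the number of malicious workers. The optimal order of $\kappa$ at the threshold remains open. So do the extension to general data assignments and the question of whether Theorem 3 survives adaptive local computations.

## Appendix

### A. Proof of Theorem 2

The counting resembles the rate bound for codes with locality [14]. Lemma 1 holds unchanged over $\mathbb F_q$.

Run the scheme on the zero table, with all workers honest, until team $0$ has answered. Let $\mathcal S_0\subseteq[N]$ be the set of rows computed so far. Let $\mathcal U$ be the space of linear functionals on tables spanned by the coordinates of the sum and the functionals requested from team $0$. Then $\dim\mathcal U\le d+\kappa/\log q$. Let $\mathcal K$ be the common kernel of $\mathcal U$.

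For $i\notin\mathcal S_0$ and $\boldsymbol\delta\ne\mathbf0$, let $\mathbf G$ have $\boldsymbol\delta$ in row $i$ and zeros elsewhere. Let team $0$ follow the zero table, and let everyone else be honest. The execution begins as before, so team $0$ follows every table in $\mathcal K$. These tables have sum zero. By Lemma 1, $\mathbf G_{\mathcal S}$ lies outside the projection of $\mathcal K$ to $\mathcal S$. Hence some functional supported on the rows in $\mathcal S$ vanishes on $\mathcal K$ but not on $\mathbf G$. It belongs to $\mathcal U$ and involves at most $c-|\mathcal S_0|$ rows outside $\mathcal S_0$.

From the functionals obtained for all $i$ and $\boldsymbol\delta$, choose a basis of their span. For each $i\notin\mathcal S_0$, the restrictions of the basis elements to row $i$ have trivial common kernel. At least $d$ of them therefore involve row $i$. Double counting gives

$$(c-|\mathcal S_0|)\dim\mathcal U\ge(N-|\mathcal S_0|)\,d>0.$$

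Since $c<N$, we obtain $\dim\mathcal U\ge Nd/c$. ∎

### B. Proof of Theorem 3

We combine a volume argument in the style of Hansel's lemma with the chain rule. Let $\alpha(\mathbf X)$ be the tuple of honest responses of the first group on table $\mathbf X$. For uniform $\mathbf X$, its entropy satisfies $\mathrm H(\alpha)\le\kappa+d\log(Nq)$.

Fix a row $i$ and a partition of $[N]\setminus\{i\}$ into $c$ parts. Let $\mathcal R_j$ be the union of all parts except the $j$-th, and define

$$\mathcal T_j(\mathbf X)=\{\mathbf x'_i:\ \alpha(\mathbf X')=\alpha(\mathbf X),\ \mathbf X'_{\mathcal R_j}=\mathbf X_{\mathcal R_j}\}.$$

Suppose that $\mathbf X$ and $\mathbf Y$ differ exactly in row $i$. Let $\mathcal S$ be the batch of rows computed when $u$ fixed workers follow $\mathbf X$ and the other $s$ follow $\mathbf Y$. By Lemma 1, $\mathbf X'_{\mathcal S}\ne\mathbf Y'_{\mathcal S}$ whenever $\alpha(\mathbf X')=\alpha(\mathbf X)$ and $\alpha(\mathbf Y')=\alpha(\mathbf Y)$. In particular, $i\in\mathcal S$. The at most $c-1$ other elements of $\mathcal S$ miss some part $j$. Thus $\mathcal S\subseteq\mathcal R_j\cup\{i\}$ and $\mathcal T_j(\mathbf X)\cap\mathcal T_j(\mathbf Y)=\emptyset$.

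As row $i$ varies with the other rows fixed, the $q^d$ sets $\prod_j\mathcal T_j(\mathbf X)$ are therefore disjoint subsets of $(\mathcal A^d)^c$. Their average size is at most $q^{d(c-1)}$. Jensen's inequality gives

$$\sum_{j=1}^c\mathrm H(\mathbf x_i\mid\alpha,\mathbf X_{\mathcal R_j})\le\sum_{j=1}^c\mathbb E\log|\mathcal T_j(\mathbf X)|\le(c-1)\,d\log q,$$

and hence

$$\sum_{j=1}^c\mathrm I(\mathbf x_i;\alpha\mid\mathbf X_{\mathcal R_j})\ge d\log q. \tag{2}$$

Let $f(l)$ be the average of $\mathrm I(\mathbf x_i;\alpha\mid\mathbf X_{\mathcal R})$ over all $i$ and all $l$-subsets $\mathcal R$ of $[N]\setminus\{i\}$. The rows are independent, so $f$ is nondecreasing. The chain rule, averaged over all orders of the rows, gives $\sum_{l=0}^{N-1}f(l)=\mathrm H(\alpha)$. For $r=\lfloor(N-1)/c\rfloor$, it follows that

$$f(N-1-r)\le \frac{\mathrm H(\alpha)}{r+1}\le \frac{c\,\mathrm H(\alpha)}{N}.$$

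Average (2) over a uniform $i$ and a uniform partition into parts of fixed sizes at least $r$. This yields $d\log q\le c^2\,\mathrm H(\alpha)/N$, which proves the theorem. ∎

### C. Proof of Theorem 4

*Voting.* Let $s_\mu$ be the number of malicious workers in group $\mu$. Its true report has at least $\rho-s_\mu$ supporters, so $e_\mu\le s_\mu$. Since $\sum_\mu s_\mu\le s$,

$$\rho-s_\mu\ge u+\sum_{\nu\ne\mu}s_\nu\ge u+\sum_{\nu\ne\mu}e_\nu .$$

Thus every true report is a candidate. Supports are disjoint, so each group has at most $\lfloor\rho/u\rfloor=k+1$ candidates.

If group $\mu$ has two candidates, one of them has at most $e_\mu$ supporters. Then $e_\mu\ge u+\sum_{\nu\ne\mu}e_\nu$, so $e_\mu$ is strictly larger than every other $e_\nu$. Hence at most one group has several candidates. The other groups select their true reports without local computations, and it remains to analyze one group.

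*Accusations.* The true table fits the true report, and all accusations in the true report are valid. Stage 2 therefore never discards it. If $t$ candidates remain, this stage has used at most $k+1-t$ local computations.

*Search.* Let $R_\tau$ be the true report after renumbering. It accuses no remaining candidate, so $\mathbf G$ fits $R_1,\dots,R_\tau$. In particular, every pivot $a\le\tau$ passes its test.

A pivot $a>\tau$ fails its test. Its link is correct in $R_\tau$, so if the test passed, the link would be correct in $R_a$ by Lemma 3. This contradicts $\Gamma^a_{ij}\ne\Gamma^\tau_{ij}$. Binary search thus finds the largest pivot $a^\star\le\tau$ with at most $\lceil\log t\rceil$ tests.

Let $a_0\le\tau$ be the least index such that all links are correct in $R_{a_0}$. We claim that $a_0$ is a pivot. If $a_0>1$, some link is incorrect in $R_{a_0-1}$. Since $\mathbf G$ fits that report, Lemma 3 shows that the link is also incorrect in all earlier candidates. It is correct in $R_{a_0}$, which proves the claim.

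Hence $a_0\le a^\star\le\tau$. By Lemma 3, all links are correct in $R_{a^\star}$, and by Lemma 2 its sum is $\sigma(\mathbf G)$. The output is the full gradient.

*Local computations.* The total is at most

$$k+1-t+2\lceil\log t\rceil .$$

For $t=1$ this equals $k$. For $t\ge2$ and $l=\lceil\log t\rceil$, we have $2l\le2^{l-1}+2\le t+1$, so the total is at most $k+2$. If $k=1$, then $t\le2$ and the total is at most $2$. Thus $c\le c^\star$.

*Communication.* A worker sees fewer than $\rho$ reports, and there are at most $N\beta$ links. One bundle sum can be inferred from the worker's sum. The positions of the openings are determined by the inner products. Each encoding can therefore be padded to

$$(\lceil N/\beta\rceil-1)\,d\lceil\log(\beta q)\rceil+N\beta\big(H\lceil\log(dq^2)\rceil+2\rho L\lceil\log q\rceil\big)+\rho\lceil\log(N+1)\rceil+\lceil\log\rho\rceil \tag{3}$$

bits. Choose $H=\lceil\sqrt{\rho d}\rceil$ and $\beta=\min\{N,\lceil(d/\rho)^{1/4}\rceil\}$. Then $\rho L\le2\sqrt{\rho d}$. The first term of (3) vanishes if $\beta=N$, and otherwise $d/\beta\le\beta\sqrt{\rho d}$. So (3) is $O(N\beta\sqrt{\rho d}\log(dq))$. Summing over the $n$ workers proves (a).

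*Scheme (b).* Take $H=1$ and $\beta=\min\{N,\lceil\sqrt d\rceil\}$, and omit all openings. Lemma 2 and the analysis of the vote remain valid. Expression (3) without the opening term gives the stated overhead.

After the vote, while two candidates $R_b$ and $R_a$ with $b<a$ have different sums, proceed as follows.

- If $R_a$ accuses $R_b$, resolve the accusation as in Stage 2.
- Otherwise, if they differ on a link, compute its rows and discard a report in which the link is incorrect.
- Otherwise, discard $R_a$. If it were the true report, Lemma 2 would apply to $R_b$ and the two sums would agree.

Each step uses at most two local computations and discards a candidate other than the true report. After at most $k$ steps, all remaining candidates have the correct sum. This proves (b). ∎
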